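# Optimal Rounds and Uploads for Personalized Federated Learning with Top-α Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized federated learning (FL), devices train a shared backbone and keep private heads. When unmanned aerial vehicles (UAVs) act as the server, only a fraction α of the devices can upload in each round. Guo, Liu and Lorenzo schedule the devices with the largest gradient norms, and their convergence bound contains selection and personalization biases that do not vanish. We remove both biases, together with the assumption that the selection bias is bounded, by ranking randomized norms of gradient differences. We then prove matching lower bounds for zero-respecting protocols, even when the scheduler sees every gradient. For head condition numbers above an absolute constant, this determines the attainable numbers of rounds and uploads up to absolute constants, jointly in all problem parameters. In particular, the coupling between backbone and heads limits the number of uploads that scheduling can save.

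## I. Introduction

FL trains a model on data that remain on edge devices. If the data are heterogeneous, it is common to share a backbone and give each device its own head [2]. A UAV server spends energy on every round and every upload, so both must be economized.

Guo, Liu and Lorenzo [1] study this setting with a nonconvex backbone and heads that satisfy the Polyak–Łojasiewicz (PL) condition. They schedule the $m=\lceil\alpha K\rceil$ of the $K$ devices whose stochastic gradients have the largest norms. For step size $\eta$, their main theorem states
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta(t))\|^2=O\Big(\frac1{\eta T}+\eta V_\theta+(\beta_{\rm sel}+\bar E)^2\Big).\tag{1}$$
Here $V_\theta$ is a variance term, $\beta_{\rm sel}$ is an assumed bound on the selection bias, and $\bar E\ge L_{\theta\phi}\sigma_\phi/\mu$ is a personalization bias.

No choice of step sizes removes the last term of (1). Ranking noisy gradients also creates a further bias that (1) omits (Proposition 1). Convergence therefore requires a change in the rule. Our contributions are the following.

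- We give a top-α method that reaches any accuracy, with no assumption on selection bias or gradient dissimilarity (Theorem 1).
- We show that its rounds, its uploads and the trade-off between them are optimal among zero-respecting protocols, without logarithmic losses (Theorem 2).
- We deduce the least energy needed when each round and each upload has a fixed cost.

Section II discusses earlier work, and Section III describes the model. Section IV presents the algorithm and the results, and Section V concludes. The appendices contain the formal statements and proofs.

## II. Related Works

### A. Personalized Federated Learning

Pillutla et al. [3] and Chen et al. [4] analyze nonconvex partial personalization with randomly sampled devices. The Scaffold-P method of [4] needs no bound on heterogeneity. These works bound the partial gradients at the current heads, whereas (1) concerns the objective with optimal heads. Section IV-C compares the two. Hanzely et al. [5] give lower bounds for convex personalized FL.

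### B. Device Scheduling and Variance Reduction

Cho et al. [6] quantify the bias of loss-based selection, and Chen et al. [7] sample devices without bias using update norms. Our scheduler is the priority sampling of Duffield et al. [8], whose variance was bounded by Szegedy [9]; see also [10]. Our estimator is a form of recursive and nested variance reduction [11], [12], indexed as in binary-tree counting [13]. Terms that mix noise and communication cost also occur in the analysis of compressed SGD by Tyurin et al. [14].

### C. Lower Bounds

We use the zero-chain method of Carmon et al. [15] and the random revelation of Arjevani et al. [16]. Peng et al. [17] prove the bound $\Omega(K+\sqrt K L\Delta/\epsilon^2)$ for finite sums without heads, against all randomized algorithms. Our upload instance shares their idea of spreading each stage over all components. Its coupling to the heads yields a larger bound.

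Lower bounds for PL minimization are due to Yue et al. [18] and, with noise, Masiha et al. [19]. The closest precursor of our head instance is that of Pan and Li [20]. They insert perspective-scaled PL chains into a nonconvex chain to prove an $\Omega(\kappa L\Delta/\epsilon^2)$ bound for deterministic minimax problems. We use the same architecture for minimization with noisy private heads. A Moreau envelope, as used for personalization in [21], lets us treat every coupling strength.

## III. UAV-Aided Personalized Federated Learning

### A. System Model

There are $K\ge2$ devices with continuously differentiable losses $F_k(\theta,\phi)$. As in [1], the objective is
$$F(\theta)=\frac1K\sum_{k=1}^K\Phi_k(\theta),\qquad \Phi_k(\theta)=\min_\phi F_k(\theta,\phi).$$
Aggregation among the UAVs is exact, so we treat them as one server. Training starts at the origin, and $\frac1K\sum_kF_k(0,0)-\inf F\le\Delta$. Thus $\Delta$ includes the initial error of the heads, which [1] handles by assuming a steady regime.

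Table I lists the parameters. They refer to Assumptions 1–3 in Appendix A.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $L,\ L_\phi,\ L_{\theta\phi}$ | backbone, head and cross smoothness |
| $\mu$ | PL constant of the heads |
| $\sigma_\theta^2,\ \sigma_\phi^2$ | backbone and head noise variances |
| $\kappa=L_\phi/\mu$ | head condition number |
| $\chi=L_{\theta\phi}^2/(\mu L)$ | coupling strength |
| $\ell=L\min\{1,\chi\}$ | sensitivity of the backbone to head error |
| $\rho=\min\{K,1+\chi\}$ | effect of coupling on uploads |

### B. Computation and Communication Model

In one round, every device may query one stochastic gradient. At most $m$ devices then upload one backbone vector each, and the server broadcasts one vector. As in [1], reporting a norm is free and heads are never sent.

For the lower bounds, say that a device *knows* a coordinate once it has been nonzero in one of the device's oracle answers. When a device uploads, all backbone coordinates it knows become known to the server and, at the end of that round, to every device.

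A protocol is *zero-respecting* if each query is supported on coordinates known to the querying device, and the output is supported on coordinates known to the server. It may otherwise be arbitrary and randomized, and its scheduler may see all gradients. The methods of [1], [3], [4] and Algorithm 1 below are zero-respecting, with each local step counted as a round.

## IV. Problem Formulation and Solution

### A. Problem Formulation

We ask for which budgets of $T$ rounds and $M$ uploads a protocol can guarantee $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$. Put $\Lambda=L\Delta/\epsilon^2$ and
$$M_\star=K+\Lambda\sqrt{K\rho},\qquad M(T)=M_\star+\frac{\Lambda^2\sigma_\theta^2}{T\epsilon^2},$$
$$T_\star=\frac{M_\star}{m}+\Lambda\Big(1+\frac{\sigma_\theta}{\sqrt m\,\epsilon}+\frac{\sigma_\theta^2}{K\epsilon^2}\Big)+\frac{\kappa\ell\Delta}{\epsilon^2}\Big(1+\frac{\ell\sigma_\phi^2}{\mu\epsilon^2}\Big).$$
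Theorems 1 and 2 show that the answer, up to absolute constants, is
$$T\gtrsim T_\star\quad\text{and}\quad M\gtrsim M(T).\tag{2}$$

### B. Solution Algorithm

Suppose that device $k$ holds a vector $d_k$, and let $b'\ge2$ be an integer. Priority sampling estimates $\bar d=\frac1K\sum_kd_k$ as follows.

If at most $b'$ of the vectors are nonzero, these are uploaded and the estimate is exact. Otherwise the server draws independent uniform $r_k\in(0,1)$ and ranks the devices by $\|d_k\|/r_k$. Let $\tau$ be the $(b'+1)$-th largest score. The top $b'$ devices upload, $m$ per round, and the server forms
$$\mathrm{PS}_{b'}(d_1,\dots,d_K)=\frac1K\sum_{k\text{ uploaded}}\max\Big\{1,\frac{\tau}{\|d_k\|}\Big\}d_k .$$

Given $T\ge T_\star$, set $\epsilon_0=\epsilon/20$ and
$$\eta=\frac1{40L},\qquad S=\lceil856\Lambda\rceil,\qquad \gamma=\Big(L_\phi+\frac{\kappa\ell\sigma_\phi^2}{\epsilon_0^2}\Big)^{-1},\qquad n_h=\Big\lceil\frac{\ell}{L\gamma\mu}\Big\rceil,$$
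$$B=\Big\lceil\frac{400T}{\Lambda}\Big\rceil,\qquad b=\sqrt{K\rho}+\frac{\sigma_\theta^2}{B\epsilon_0^2},\qquad J=\max\Big\{0,\Big\lfloor\log_2\frac Kb\Big\rfloor\Big\},$$
$$b_i=1+\big\lceil b\,(2^{i/2}+2^{(3i-J)/2})\big\rceil\qquad(0\le i<J).$$

**Algorithm 1.** For $s=0,\dots,S-1$:

1. **Personalization.** Each device takes $n_h$ SGD steps of size $\gamma$ on $F_k(\theta_s,\cdot)$, starting from its current head. Call the result $\phi_{k,s}$.
2. **Gradient computation.** Each device averages $B$ stochastic backbone gradients at $(\theta_s,\phi_{k,s})$. Call the average $v_{k,s}$.
3. **Scheduling.** If $2^J$ divides $s$, all devices upload, $m$ per round, and $g_s=\bar v_s:=\frac1K\sum_kv_{k,s}$. Otherwise let $2^i$ be the largest power of two dividing $s$, and set
$$g_s=g_{s-2^i}+\mathrm{PS}_{b_i}\big((v_{k,s}-v_{k,s-2^i})_{k\le K}\big).$$
4. **Update.** The server broadcasts $\theta_{s+1}=\theta_s-\eta g_s$.

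The output $\hat\theta$ is uniform on $\theta_0,\dots,\theta_{S-1}$.

### C. Convergence Analysis

*a) Convergence guarantee.* Solving for $\epsilon$ in Theorem 1 gives the following replacement for (1). If the number $T$ of available rounds is at least a constant multiple of $K/m$, one attains
$$\mathbb E\|\nabla F(\hat\theta)\|^2=O\Bigg(\frac\Delta T\Big(L+\kappa\ell+\frac{L\sqrt{K\rho}}m\Big)+\Big(\frac{L\Delta\sigma_\theta}{\sqrt m\,T}\Big)^{2/3}+\sqrt{\frac\Delta T\Big(\frac{L\sigma_\theta^2}K+\frac{\kappa\ell^2\sigma_\phi^2}\mu\Big)}\Bigg).$$
When the required $\epsilon^2$ exceeds $L\Delta$, the initial point already satisfies this bound. Every term vanishes as $T$ grows, and the leading backbone variance is divided by $K$ rather than $m$.

*b) Key factors.* If $L=L_\phi=L_{\theta\phi}$, then $\chi=\kappa$ and
$$T_\star\asymp\frac Km+\Lambda\Big(\kappa+\frac{\sqrt{K\min\{K,\kappa\}}}m+\frac{\sigma_\theta}{\sqrt m\,\epsilon}+\frac{\sigma_\theta^2/K+\kappa^2\sigma_\phi^2}{\epsilon^2}\Big).$$
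Personalization thus raises the number of uploads per descent step from $\sqrt K$ to $\sqrt{K\min\{K,\kappa\}}$. For $\kappa\ge K$, no scheduler saves more than a constant factor over hearing from every device at every step.

For comparison, Lemma 1 bounds $\|\nabla F\|^2$ in this case by $4\kappa$ times the stationarity measure of [4, Theorem 3.11]. That theorem then gives $O\big(\Lambda\kappa+\Lambda\kappa^2(\sigma_\theta^2/K+\sigma_\phi^2)/\epsilon^2\big)$ rounds, with $K$ uploads in each. Algorithm 1 removes the factor $\kappa^2$ from the backbone noise and uses $O(K\Lambda)$ uploads in total.

### D. Complexity Analysis

Each device stores $O(\log K)$ backbone vectors, and ranking costs $O(K\log K)$ per step.

Suppose that a round costs energy $e_1>0$ and an upload costs $e_2>0$. Minimizing $e_1T+e_2M$ over (2) shows that, in the setting of Theorem 2, the least sufficient energy budget is
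$$\Theta\big(e_1T_\star+e_2M_\star+\sqrt{e_1e_2}\,L\Delta\sigma_\theta/\epsilon^3\big).$$
Algorithm 1 attains it with $T=\max\{T_\star,\sqrt{e_2/e_1}\,\Lambda\sigma_\theta/\epsilon\}$.

## V. Conclusion

Top-α scheduling of randomized gradient-difference norms has no error floor and attains the optimal trade-off (2). The lower bound is restricted to zero-respecting protocols, in dimensions that grow with the parameters. Its head-noise term is not established for $\kappa$ below an absolute constant, or for $\kappa$ below order $\log K$ if the head noises must be independent across devices. These cases remain open.

## Appendix A. Convergence Analysis

### Assumptions and Selection Bias

**Assumption 1.** The gradient $\nabla_\theta F_k$ is $L$-Lipschitz in $\theta$ and $L_{\theta\phi}$-Lipschitz in $\phi$. The gradient $\nabla_\phi F_k$ is $L_\phi$-Lipschitz in $\phi$. The objective $F$ is $L$-smooth. All three constants are positive.

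**Assumption 2.** Each $F_k(\theta,\cdot)$ has a unique minimizer $\phi_k^\star(\theta)$, and $\|\nabla_\phi F_k\|^2\ge2\mu(F_k-\Phi_k)$, where $0<\mu\le L_\phi$.

**Assumption 3.** Given the past and the current queries, the backbone and head noises have mean zero and second moments at most $\sigma_\theta^2$ and $\sigma_\phi^2$. The backbone noises of different devices are conditionally uncorrelated.

These are Assumptions 1–3 of [1]. The last condition is used implicitly there when the noise is averaged. Assumption 4 of [1], on the selection bias, is not needed here.

**Proposition 1 (Bias from ranking noise).** *There is an instance with $\beta_{\rm sel}=\bar E=0$ on which Algorithm 1 of [1] satisfies, for every $\eta\in(0,1]$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta(t))\|^2\ge\frac4{169}.$$
*Hence (1) does not hold as stated.*

*Proof.* Take $K=2$, $m=1$ and $F_k=(\theta^2+\phi^2)/2$, with exact head gradients. Let the backbone noises be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. The devices are identical and uncoupled, so $\beta_{\rm sel}=\bar E=0$.

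For $\theta>-1/2$, the rule prefers the noise value $2$, so the selected noise has mean $2\cdot\frac59-\frac49=\frac23$. Otherwise its mean is at least $-1$. In both cases the selected gradient has conditional mean at least $\frac23-\frac{13}3|\theta|$.

By induction $|\theta(t)|\le2$, so the sum of the selected gradients, $-\theta(T)/\eta$, is bounded. Hence the time average of $\mathbb E|\theta(t)|$ has lower limit at least $2/13$. Jensen's inequality finishes the proof. ∎

### Bounding the Personalization Error

For heads $\boldsymbol\phi=(\phi_k)_k$, define
$$G(\theta,\boldsymbol\phi)=\frac1K\sum_kF_k(\theta,\phi_k)-F(\theta),\qquad e_k=\nabla_\theta F_k(\theta,\phi_k)-\nabla\Phi_k(\theta),$$
and let $\bar e=\frac1K\sum_ke_k$.

We use two standard facts. A nonnegative $L'$-smooth function $f$ satisfies $\|\nabla f\|^2\le2L'f$. The PL condition implies quadratic growth, $F_k(\theta,\phi)-\Phi_k(\theta)\ge\frac\mu2\|\phi-\phi_k^\star(\theta)\|^2$ [22, Theorem 2 and Appendix A].

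**Lemma 1 (Effect of the heads).** *Each $\Phi_k$ is differentiable, and:*

*(a) $\frac1K\sum_k\|e_k\|^2\le2\chi LG$ and $\|\bar e\|^2\le4\ell G$;*

*(b) $\sqrt G$ is $\sqrt\ell$-Lipschitz in $\theta$;*

*(c) $\frac1K\sum_k\|\nabla\Phi_k(\theta')-\nabla\Phi_k(\theta)\|^2\le(1+2\chi)L^2\|\theta'-\theta\|^2$.*

*Proof.* Write $d=\theta'-\theta$, $\phi=\phi_k^\star(\theta)$ and $\phi'=\phi_k^\star(\theta')$. Applying quadratic growth twice gives
$$\mu\|\phi-\phi'\|^2\le F_k(\theta,\phi')-F_k(\theta,\phi)+F_k(\theta',\phi)-F_k(\theta',\phi')\le L_{\theta\phi}\|d\|\,\|\phi-\phi'\|.$$
So $\phi_k^\star$ is $(L_{\theta\phi}/\mu)$-Lipschitz.

The difference $\Phi_k(\theta')-\Phi_k(\theta)$ lies between $F_k(\theta',\phi')-F_k(\theta,\phi')$ and $F_k(\theta',\phi)-F_k(\theta,\phi)$. It follows that $\nabla\Phi_k(\theta)=\nabla_\theta F_k(\theta,\phi_k^\star(\theta))$, and this gradient is $L(1+\chi)$-Lipschitz.

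(a) The first bound follows from $\|e_k\|\le L_{\theta\phi}\|\phi_k-\phi_k^\star(\theta)\|$ and quadratic growth. Also $G$ is nonnegative and $2L$-smooth in $\theta$, with gradient $\bar e$. Hence $\|\bar e\|^2\le\min\{4L,2\chi L\}G\le4\ell G$.

(b) By (a), $\|\nabla_\theta\sqrt{G+t}\|\le\sqrt\ell$ for all $t>0$. Let $t\to0$.

(c) The function $\Psi_k=\frac L2\|\theta\|^2-\Phi_k$ is a supremum of convex functions and is $L(2+\chi)$-smooth. Put $p_k=\nabla\Psi_k(\theta')-\nabla\Psi_k(\theta)$. Cocoercivity gives $\|p_k\|^2\le L(2+\chi)\langle p_k,d\rangle$, so
$$\|\nabla\Phi_k(\theta')-\nabla\Phi_k(\theta)\|^2=\|Ld-p_k\|^2\le L^2\|d\|^2+\chi L\langle p_k,d\rangle .$$
Since $F$ is $L$-smooth, the average of $\langle p_k,d\rangle$ is at most $2L\|d\|^2$. ∎

For Algorithm 1, define
$$\delta_s=\mathbb EG(\theta_s,(\phi_{k,s})_k),\qquad \Sigma=\sum_{s<S}\delta_s,\qquad D=\sum_{s<S}\mathbb E\|\theta_{s+1}-\theta_s\|^2 .$$

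**Lemma 2 (Head tracking).** $\ell\Sigma\le4L\Delta+16L^2D+S\epsilon_0^2$.

*Proof.* Since $\gamma\le1/L_\phi$, smoothness and the PL condition show that one head step maps an expected gap $\delta$ to at most $(1-\gamma\mu)\delta+L_\phi\gamma^2\sigma_\phi^2/2$. Thus $n_h$ steps map it to at most $(1-\omega)\delta+\omega\delta_\infty$, where
$$\delta_\infty=\frac{\gamma\kappa\sigma_\phi^2}2,\qquad \omega=1-(1-\gamma\mu)^{n_h}\ge1-e^{-\ell/L}\ge\frac\ell{2L}.$$
In particular $\delta_0\le\Delta+\omega\delta_\infty$. Lemma 1(b) and Young's inequality with parameter $\omega/2$ give
$$\delta_{s+1}\le\Big(1-\frac\omega2\Big)\delta_s+\frac{2\ell}\omega\mathbb E\|\theta_{s+1}-\theta_s\|^2+\omega\delta_\infty .$$
Summing yields $\Sigma\le2\Delta/\omega+4\ell D/\omega^2+2S\delta_\infty$. Multiply by $\ell$ and use $\ell\gamma\kappa\sigma_\phi^2\le\epsilon_0^2$. ∎

### Bounding the Scheduling Error

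We use the following result of [8], [9], in the form of [10, Fact 1 and Theorem 2]. Apply priority sampling with sample size $b'\ge2$ to weights $w_k$. Let $\hat w_k=\max\{w_k,\tau\}$ for selected $k$, and $\hat w_k=0$ otherwise. Then $\mathbb E\hat w_k=w_k$, the $\hat w_k$ are pairwise uncorrelated, and $\sum_k\operatorname{Var}\hat w_k\le(\sum_kw_k)^2/(b'-1)$.

Take $w_k=\|d_k\|$. Then $\mathrm{PS}_{b'}=\frac1K\sum_{k:\,d_k\ne0}\hat w_kd_k/\|d_k\|$ is unbiased, and
$$\mathbb E\|\mathrm{PS}_{b'}-\bar d\|^2\le\frac1{b'-1}\Big(\frac1K\sum_k\|d_k\|\Big)^2\le\frac1{(b'-1)K}\sum_k\|d_k\|^2.\tag{3}$$
Only the last bound is needed below, so uniform sampling has the same worst-case order.

**Lemma 3 (Dyadic estimator).** $\sum_{s<S}\mathbb E\|g_s-\bar v_s\|^2\le25L^2D+25\ell\Sigma+35S\epsilon_0^2$.

*Proof.* If $J=0$, the left side is zero. Otherwise $b\le K/2$, so $\rho=1+\chi$ and $2^J/b\le K/b^2\le1/\rho$.

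For $i<J$, let $\mathcal T_i$ be the set of odd multiples of $2^i$ in $[1,S-1]$. The sampling error made at $t\in\mathcal T_i$ enters $g_s-\bar v_s$ exactly when $t\le s<t+2^i$. These errors are martingale differences, so (3) gives
$$\sum_{s<S}\mathbb E\|g_s-\bar v_s\|^2\le\sum_{i<J}a_iX_i,$$
where
$$a_i=\frac{2^i}{b_i-1},\qquad X_i=\sum_{t\in\mathcal T_i}\frac1K\sum_k\mathbb E\|v_{k,t}-v_{k,t-2^i}\|^2 .$$

Each difference has five parts: a difference of $\nabla\Phi_k$, two head errors and two averaged noises. The intervals $[t-2^i,t]$ for $t\in\mathcal T_i$ are disjoint, and $|\mathcal T_i|\le S2^{-i}$. Lemma 1 and Cauchy–Schwarz therefore give
$$X_i\le10\big(\rho L^22^iD+\chi L\Sigma+S2^{-i}\sigma_\theta^2/B\big).$$

The two summands in the definition of $b_i$ give
$$\sum_ia_i2^{-i}\le\frac1b\sum_i2^{-i/2}\le\frac{3.5}b,\qquad \sum_ia_i\le\sum_ia_i2^i\le\frac1b\sum_{i<J}2^{(i+J)/2}\le\frac{2.5}\rho .$$
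Finally use $\chi L/\rho\le\ell$ and $\sigma_\theta^2/(bB)\le\epsilon_0^2$. ∎

### Main Convergence Result

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold, and let $0<\epsilon^2\le L\Delta$ and $T\ge T_\star$. Algorithm 1 always uses $O(T)$ rounds and $O(M(T))$ uploads, with absolute implied constants, and*
$$\frac1S\sum_{s<S}\mathbb E\|\nabla F(\theta_s)\|^2\le\epsilon^2 .$$

*Proof.* The error $g_s-\nabla F(\theta_s)$ is the sum of $g_s-\bar v_s$, the mean head error, and an averaged noise of second moment at most $\sigma_\theta^2/(KB)\le\epsilon_0^2$. By Lemmas 1–3,
$$\begin{aligned}\mathcal E:=\sum_{s<S}\mathbb E\|g_s-\nabla F(\theta_s)\|^2&\le3\,(25L^2D+29\ell\Sigma+36S\epsilon_0^2)\\&\le1467L^2D+348L\Delta+195S\epsilon_0^2 .\end{aligned}$$
Smoothness of $F$ and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ give
$$\sum_{s<S}\mathbb E\|\nabla F(\theta_s)\|^2\le\frac{2\Delta}\eta-\Big(\frac1{\eta^2}-\frac L\eta\Big)D+\mathcal E=80L\Delta-1560L^2D+\mathcal E .$$
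The right side is at most $428L\Delta+195S\epsilon_0^2\le S\epsilon^2$.

Since $2^J>K/(2b)$ and $b\ge1$, the number of uploads is at most
$$K(1+S2^{-J})+S\sum_{i<J}2^{-i}b_i\le K+12Sb=O(M(T)).$$
The number of rounds is at most $S(n_h+B+1)+(K+12Sb)/m$. Here $Sn_h=O(T_\star)$ and $S(B+1)=O(T)$. Also $M(T)/m\le2T$, because $T\ge M_\star/m$ and $T^2\ge\Lambda^2\sigma_\theta^2/(m\epsilon^2)$. ∎

## Appendix B. Lower Bounds

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We assume $\epsilon^2\le c\ell\Delta$ with $c$ small. Fix a zero-respecting protocol that always stops within $T$ rounds and $M$ uploads. Suppose that it achieves $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ on every instance with the given parameters.

### Scaling and a Basic Chain

Mark the parameters of an unscaled instance by hats. For $L',g>0$, put $V=g^2\hat L/L'$ and
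$$F_k(\theta,\phi)=V\hat F_k\Big(\frac gV\theta,\sqrt{\frac{\mu}{V\hat\mu}}\,\phi\Big).$$
This multiplies backbone gradients by $g$. The backbone smoothness becomes $L'$ and the PL constant becomes $\mu$. By the chain rule, the scaled instance is admissible if
$$L'\le L,\quad\hat\kappa\le\kappa,\quad\hat\chi L'\le\chi L,\quad V\hat\Delta\le\Delta,\quad g\hat\sigma_\theta\le\sigma_\theta,\quad \frac{V\hat\sigma_\phi^2}{\hat\mu}\le\frac{\sigma_\phi^2}\mu.\tag{4}$$

Fix a smooth nonincreasing function $\beta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. In $\mathbb R^d$, let $u=\mathbf 1/\sqrt d$ and
$$\Gamma(x)=\beta(4\|x-u\|),\quad Q(x)=-\int_{\|x-u\|}^\infty t\beta(t/3)\,dt,\quad R(x)=\int_0^{\|x\|}t(1-\beta(t))\,dt .$$
Put $q_0=-Q(u)$. Uniformly in $d$, all three functions have bounded Hessians, and $\Gamma$, $Q$ and their gradients are bounded.

We have $\nabla Q=\beta(\|x-u\|/3)(x-u)$ and $\nabla R=(1-\beta(\|x\|))x$. The following facts are immediate.

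- **(P1)** Each of $\nabla Q$, $\nabla R$ and $-\nabla\Gamma$ has nonnegative inner product with $x-u$.
- **(P2)** If $\|x-u\|\le3$, then $\langle\nabla Q,x-u\rangle=\|x-u\|^2$. If $\|x-u\|\ge3$, then $\langle\nabla R,x-u\rangle\ge\frac23\|x-u\|^2$.
- **(P3)** Call $x$ *sparse* if it has at most $d/2$ nonzero entries. Then $\|x-u\|\ge1/\sqrt2$, so $\Gamma(x)=0$ and $\nabla\Gamma(x)=0$.

With $x_0=u$, define
$$H(x_1,\dots,x_N)=\sum_{j=1}^N\big[q_0+\Gamma(x_{j-1})Q(x_j)+R(x_j)\big].$$
Every summand is nonnegative. The function $H$ is $C$-smooth, vanishes only at $(u,\dots,u)$, and satisfies $H(0)\le q_0N$.

**Lemma 4 (Chain).** *If $\|x_j-u\|>1/4$ for some $j$, then $\|\nabla H\|\ge1/6$. Moreover, $H\le CN\|\nabla H\|^2$ everywhere.*

*Proof.* We have
$$\nabla_jH=\Gamma(x_{j-1})\nabla Q(x_j)+\nabla R(x_j)+Q(x_{j+1})\nabla\Gamma(x_j),$$
with the last term absent for $j=N$. By (P1) and (P2),
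$$\|\nabla_jH\|\ge\tfrac23\|x_j-u\|\quad\text{if }\Gamma(x_{j-1})=1\text{ or }\|x_j-u\|\ge3.\tag{5}$$
Applying (5) to the first $j$ with $\|x_j-u\|>1/4$ proves the first claim.

For every $i$, (5) gives $R(x_i)\le\|x_i-u\|^2+1\le10+\frac94\|\nabla_iH\|^2$. So $H\le(q_0+10)N+\frac94\|\nabla H\|^2$, which proves the second claim when such a $j$ exists. If none exists, (5) applies to every block, and smoothness gives $H\le C\sum_j\|x_j-u\|^2\le C\|\nabla H\|^2$. ∎

### The Cost of Coupling

In the next two proofs, $\tau_0=0$, and $\tau_j$ is the first round after which some device knows more than half of the coordinates of $x_j$. Stage $j$ consists of rounds $\tau_{j-1}+1,\dots,\tau_j$. It has $t_j$ rounds and $M_j$ uploads.

**Proposition 2.** $M\ge cM_\star$.

*Proof.* First take $F_k=\frac L2\|\theta\|^2-2\epsilon\sqrt K\,\theta_k+\frac\mu2\phi^2$ with $\theta\in\mathbb R^K$ and no noise. Its gap is $2\epsilon^2/L\le\Delta$. The server learns coordinate $k$ only after device $k$ uploads. If $M\le K/2$, the output therefore has $\|\nabla F\|^2\ge2\epsilon^2$. Hence $M>K/2$.

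Next let $\theta=(y_j,x_j)_{j\le N}$ with $y_j\in\mathbb R$ and $x_j\in\mathbb R^K$. Use $\Gamma$ and $u$ in dimension $K$, use $Q$ and $R$ in dimension one, and set
$$\tilde H=\sum_{j=1}^N\Big[q_0+\Gamma(x_{j-1})Q(y_j)+R(y_j)+\tfrac12\|x_j-y_ju\|^2\Big].$$
Suppose $x_N$ is sparse. Take the first $j$ with $\|x_j-u\|>1/4$, and put $z=(y_j-1,x_j-u)$. By (P1) and (P2),
$$\langle\nabla_{(y_j,x_j)}\tilde H,z\rangle\ge\|x_j-y_ju\|^2+\tfrac23(y_j-1)^2\ge\tfrac29\|z\|^2 .$$
Thus $\|\nabla\tilde H\|\ge1/18$.

Let $r=\min\{K,\max\{1,\chi\}\}\ge\rho/2$ and $\varsigma=\sqrt{r/K}\le1$. Define linear maps by $(A_k\theta)_j=y_j+\sqrt r\,x_{j,k}$, and put $W=\varsigma\tilde H+\frac1{2K}\sum_k\|A_k\theta\|^2$. The terms $y_j\langle u,x_j\rangle$ cancel, leaving
$$W=\sum_j\Big[\varsigma\big(q_0+\Gamma(x_{j-1})Q(y_j)+R(y_j)\big)+\frac{1+\varsigma}2y_j^2+\frac{\varsigma+\varsigma^2}2\|x_j\|^2\Big].\tag{6}$$
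With $\phi\in\mathbb R^N$ and exact gradients, take
$$\hat F_k=\begin{cases}W-\langle\phi,A_k\theta\rangle+\frac12\|\phi\|^2,&\chi\ge1,\\[2pt] W-\frac12\|A_k\theta\|^2+\frac12\|\phi\|^2,&\chi<1.\end{cases}$$
In both cases $\hat F=\varsigma\tilde H$, $\hat\mu=\hat\kappa=1$ and $\hat\Delta\le\varsigma q_0N$. We may take $\hat L\ge2$ to be an absolute constant. In the first case $\hat\chi=(1+r)/\hat L\le\chi$, and in the second there is no coupling. So (4) holds with $L'=L$, $g=36\epsilon/\varsigma$ and $N=\lfloor c\varsigma\Lambda\rfloor$.

Assume $N\ge1$. An output with sparse $x_N$ has gradient norm at least $2\epsilon$, so some run completes all stages. By (6) and (P3), none of $y_j,x_j,\phi_j$ is known before stage $j$. During stage $j$, the only coordinate of $x_j$ that device $k$ can discover by a query is $x_{j,k}$.

Hence $M_j+1>K/2$, which gives $M_j\ge K/3$ and $M\ge NK/3$. This is trivial for $N=0$. Together with $M>K/2$, it yields $M\ge cK(N+1)\ge cM_\star$. ∎

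### The Cost of Backbone Noise

**Proposition 3.** $T\ge c\Lambda\big(1+\sigma_\theta^2/(K\epsilon^2)\big)$ *and* $TM\ge c\Lambda^2\sigma_\theta^2/\epsilon^2$.

*Proof.* Take $\hat F_k=H(\theta)+\phi^2/2$ with $\theta=(x_1,\dots,x_N)$. Set $L'=L$, $g=12\epsilon$, $N=\lfloor c\Lambda\rfloor\ge1$ and $d=1+\lfloor\sigma_\theta^2/g^2\rfloor$.

At a query, let $x_{j-1}$ be the last block that is not sparse, counting $x_0$. If $j\le N$, the oracle replaces the term $\Gamma(x_{j-1})\nabla Q(x_j)$ of the gradient by
$$\Gamma(x_{j-1})\,\beta(\|x_j-u\|/3)\,(x_j-\sqrt d\,\mathbf e_I),$$
where $\mathbf e_I$ is a fresh, uniformly random standard basis vector. The answer is unbiased with variance at most $d-1$, so (4) holds.

By Lemma 4, some run completes all stages. By (P3), block $j$ is unknown before stage $j$. During that stage, each query discovers at most one new coordinate of it. A device knows only coordinates discovered by itself or by a device that uploaded, so
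$$d/2<t_j\min\{K,M_j+1\}.$$
This gives $T\ge N\max\{1,d/(2K)\}$. By Cauchy–Schwarz it also gives
$$N\sqrt{d/2}\le\sum_j\sqrt{t_j(M_j+1)}\le\sqrt{T(M+N)}.$$
Finally, $N\le CM$ by Proposition 2. ∎

### The Cost of Training the Heads

From now on $d=1$. Let $n=2\nu$ for an integer $\nu\ge2$, and let $h$ be the basic chain of length $n$. For $z\in\mathbb R^n$, define
$$P(a,z)=\frac{a^2}n\,h\Big(\frac{\sqrt n\,z}a\Big)\quad(a>0),\qquad P(0,z)=\frac12\|z\|^2 .$$

**Lemma 5 (Head block).** *On $[0,1]\times\mathbb R^n$ the following hold.*

*(a) $P$ is nonnegative, vanishes only at $z=a\mathbf 1/\sqrt n$, and satisfies $P\le Cn\|\nabla_zP\|^2$.*

*(b) $\nabla P$ is $C$-Lipschitz, and $|\partial_aP|\le C$.*

*(c) If $z_i=0$, then $|\partial_{z_i}P|\le1/\sqrt n$. This derivative is zero if, in addition, $a=0$, or $i\ge2$ and $z_{i-1}=0$.*

*(d) If $z_i=0$ for all $i\ge\nu$, then $P(1,z)\ge1/4$.*

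*Proof.* Part (a) follows from Lemma 4 and is clear for $a=0$. For $a>0$, write $v=\sqrt n\,z/a$.

If $v_i=0$, then $\partial_ih(v)=-\Gamma(v_{i-1})$, which gives (c). The $i$-th summand of $h$ is then at least $q_0+Q(0)=1/2$, which gives (d).

For (b), put $\tilde h=h-\frac12\|v\|^2$. It is the sum of the terms $q_0+\Gamma(v_{i-1})Q(v_i)$ and $R(v_i)-v_i^2/2$. Each term is a bounded smooth function of one or two variables with compactly supported gradient, and each variable occurs in at most three terms. Therefore
$$|\tilde h|,\ |\langle\nabla\tilde h,v\rangle|,\ |v^\top\nabla^2\tilde h\,v|\le Cn,\qquad\|\nabla\tilde h\|,\ \|\nabla^2\tilde h\,v\|\le C\sqrt n .$$
Differentiating $P=\frac12\|z\|^2+\frac{a^2}n\tilde h(v)$ gives
$$\partial_aP=\frac an\big(2\tilde h-\langle\nabla\tilde h,v\rangle\big),\qquad\nabla_zP=z+\frac a{\sqrt n}\nabla\tilde h,\qquad\nabla_z^2P=\nabla^2h,$$
$$\partial_a^2P=\frac{2\tilde h-2\langle\nabla\tilde h,v\rangle+v^\top\nabla^2\tilde h\,v}n,\qquad\partial_a\nabla_zP=\frac{\nabla\tilde h-\nabla^2\tilde h\,v}{\sqrt n}.$$
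So the Hessian is bounded for $a>0$, and $|\partial_aP|\le Ca$. Both $P$ and $\nabla P$ extend continuously to $a=0$, where $\nabla P=(0,z)$. ∎

**Proposition 4.** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$,*
$$T\ge c\,\frac{\kappa\ell\Delta}{\epsilon^2}\Big(1+\frac{\ell\sigma_\phi^2}{\mu\epsilon^2}\Big).$$
*If $\kappa\ge\kappa_0\log(4K)$, the hard instance can have independent noise at different devices.*

*Proof.* **Construction.** Let $w\in\mathbb R^N$, $w_0=1$ and $z_1,\dots,z_N\in\mathbb R^n$. Put $a(t)=\beta(2|t-1|)$ and $P_j=P(a(w_{j-1}),z_j)$. Define
$$U(w,z)=\sum_{j=1}^N\big[q_0+\Gamma(w_{j-1})Q(w_j)\,\beta(8P_j)+R(w_j)+P_j\big].$$
Let $\lambda\ge1$ be an absolute constant such that $H$ is $(\lambda/2)$-smooth. The head is $\phi=(\psi,z)$ with $\psi=\sqrt n\,w$, and every device has the loss
$$\hat F_k(\theta,\phi)=U(w,z)+\frac\lambda2\|w-\theta\|^2 .$$

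**Smoothness.** By Lemma 5(b), $P_j$ is a nonnegative $C$-smooth function of $(w_{j-1},z_j)$. Hence $\|\nabla P_j\|^2\le CP_j$. The derivatives of $\beta$ at $8P_j$ vanish unless $P_j\le1/4$, so $\beta(8P_j)$ has a bounded, $C$-Lipschitz gradient.

Each variable occurs in at most two summands of $U$, so $U$ is $C$-smooth. Thus $\hat F_k$ is $\lambda$-smooth in $\theta$, with $\hat L_\phi\le C$ and $\hat L_{\theta\phi}=\lambda/\sqrt n$.

**The PL condition.** Put
$$Z=U-H(w)=\sum_j\big[P_j+\Gamma(w_{j-1})|Q(w_j)|(1-\beta(8P_j))\big].$$
Then $\sum_jP_j\le Z\le C\sum_jP_j$. Since $Q\le0$ and $\beta'\le0$, the gradient $\nabla_{z_j}U$ equals $\nabla_{z_j}P_j$ times a number in $[1,C]$. Lemma 5(a) gives $Z\le Cn\|\nabla_z\hat F_k\|^2$. Also $\|\nabla_wZ\|^2\le CZ$, because $Z$ is nonnegative and $C$-smooth.

Now $\hat F_k=Y+Z$, where $Y(w)=H(w)+\frac\lambda2\|w-\theta\|^2$ is $(\lambda/2)$-strongly convex. For each $w$, the function $Z$ vanishes at exactly one $z$. So the optimal head is unique and $\hat F(\theta)=\min Y$. Moreover,
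$$Y-\min Y\le\frac1\lambda\|\nabla Y\|^2=\frac1\lambda\big\|\sqrt n\,\nabla_\psi\hat F_k-\nabla_wZ\big\|^2\le Cn\|\nabla_\psi\hat F_k\|^2+CZ .$$
Hence the PL condition holds with $\hat\mu=c/n$.

**The outer objective.** The minimizer $w^\star$ of $Y$ satisfies
$$\nabla\hat F(\theta)=\lambda(\theta-w^\star)=\nabla H(w^\star).$$
It follows that $w^\star$ is $2$-Lipschitz in $\theta$ and that $\hat F$ is $\lambda$-smooth. So $\hat L=\lambda$.

If $\theta_N=0$, then $\|\nabla\hat F\|\ge1/6$. This follows from Lemma 4 when $|w_N^\star-1|>1/4$, and from $\lambda|w_N^\star|\ge3/4$ otherwise. At the origin $P_1\le q_0$ and all other $P_j$ vanish, so $\hat\Delta\le2q_0N$.

**Order of discovery.** Give $z_{j,i}$ the level $(j-1)\nu+\min\{i,\nu\}$, and give $\psi_j$ and $\theta_j$ the level $j\nu$. Call $z_{j,i}$ *leading* if $i\le\nu$. Each level has one leading coordinate. Let $\pi$ be the largest level of a nonzero coordinate in a query, with $\pi=0$ at the origin.

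Among the coordinates of level above $\pi$, only the leading one of level $\pi+1$ can have a nonzero derivative. There are three cases to check.

- For $\theta_j$, the derivative is $\lambda(\theta_j-w_j)=0$.
- For $\psi_j$, we have $w_j=0$ and $R'(0)=\Gamma'(0)=a'(0)=0$. The derivative is thus a multiple of $\Gamma(w_{j-1})\beta(8P_j)$. If $\Gamma(w_{j-1})\ne0$, then $a(w_{j-1})=1$, and Lemma 5(d) gives $\beta(8P_j)=0$.
- For $z_{j,i}$, Lemma 5(c) and $a(0)=0$ show that the derivative vanishes unless the predecessor is nonzero. The predecessor is $z_{j,i-1}$, or $w_{j-1}$ if $i=1$. It is one level lower for a leading coordinate, and at the same level otherwise.

The exceptional derivative has magnitude at most $C/\sqrt n$. The oracle multiplies it by $\xi/p$, where $\xi$ is a Bernoulli($p$) coin drawn afresh in each round. The coin is either common to all devices or independent across them. All other derivatives are exact.

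For an absolute constant $C_1\ge1$, we now have
$$\hat\kappa\le C_1n,\qquad\hat\chi\le C_1,\qquad\hat\sigma_\phi^2/\hat\mu\le C_1(1/p-1).$$
Take $\kappa_0=4C_1$, $L'=\ell/C_1$ and $g=12\epsilon$, so that $V\asymp\epsilon^2/\ell$. Then (4) holds with
$$\nu=\Big\lfloor\frac\kappa{2C_1}\Big\rfloor,\qquad N=\Big\lfloor\frac\Delta{2q_0V}\Big\rfloor\ge1,\qquad\frac1p=1+\frac{\sigma_\phi^2}{C_1V\mu}.$$

**Counting rounds.** Now let $\tau_j$ be the first round after which some device knows a coordinate of level at least $j\nu$. After round $\tau_{j-1}$, all known levels are at most $(j-1)\nu$. Until $\tau_j$, communication supplies no higher level, since backbone levels are multiples of $\nu$. So some device needs $\nu$ successful coins during stage $j$.

Call a stage *short* if it is completed within $t_0=\nu/(e^2p)$ rounds. Given the past, one coin sequence has $\nu$ successes in that time with probability at most $(et_0p/\nu)^\nu=e^{-\nu}$. A stage is therefore short with probability at most $1/4$. For a common coin this follows from $\nu\ge2$. For independent coins it follows from a union bound when $\nu\ge\log(4K)$.

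If $T<Nt_0/2$, completing all stages requires more than $N/2$ short ones. By Markov's inequality, this has probability at most $1/2$. On the complementary event $\hat\theta_N=0$, so
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge\tfrac12(g/6)^2=2\epsilon^2,$$
a contradiction. Hence $T\ge N\nu/(2e^2p)$, which is the claimed bound. ∎

### Main Optimality Result

**Theorem 2 (Lower bound).** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $K\ge2$, $1\le m\le K$, $\kappa\ge\kappa_0$ and $0<\epsilon^2\le c\ell\Delta$. Suppose a zero-respecting protocol uses at most $T$ rounds and $M$ uploads. Suppose also that it achieves $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ on every instance, of any dimension, that satisfies Assumptions 1–3 and has initial gap at most $\Delta$. Then*
$$T\ge cT_\star\qquad\text{and}\qquad M\ge cM(T).$$
*If $\kappa\ge\kappa_0\log(4K)$, this remains true when all noises are required to be independent across devices.*

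*Proof.* We may replace $M$ by $\min\{M,mT\}$. Propositions 2 and 3 give $M\ge cM(T)$. Since $M\le mT$, they also give $T\ge cM_\star/m$ and $T\ge c\Lambda\sigma_\theta/(\sqrt m\,\epsilon)$. Propositions 3 and 4 supply the remaining terms of $T_\star$. ∎

## References

[1] S. Guo, J. Liu and B. Lorenzo, "Personalized federated learning by energy-efficient UAV communications," arXiv:2605.25212, 2026.

[2] M. G. Arivazhagan, V. Aggarwal, A. K. Singh and S. Choudhary, "Federated learning with personalization layers," arXiv:1912.00818, 2019.

[3] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi and L. Xiao, "Federated learning with partial model personalization," arXiv:2204.03809, 2022.

[4] Y. Chen, L. Cao, K. Yuan and Z. Wen, "Sharper convergence guarantees for federated learning with partial model personalization," arXiv:2309.17409, 2023.

[5] F. Hanzely, B. Zhao and M. Kolar, "Personalized federated learning: A unified framework and universal optimization techniques," arXiv:2102.09743, 2021.

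[6] Y. J. Cho, J. Wang and G. Joshi, "Client selection in federated learning: Convergence analysis and power-of-choice selection strategies," arXiv:2010.01243, 2020.

[7] W. Chen, S. Horváth and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723, 2020.

[8] N. Duffield, C. Lund and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *J. ACM*, vol. 54, no. 6, 2007.

[9] M. Szegedy, "The DLT priority sampling is essentially optimal," *STOC*, 2006.

[10] M. Daliri, J. Freire, C. Musco, A. Santos and H. Zhang, "Simple analysis of priority sampling," arXiv:2308.05907, 2023.

[11] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[12] D. Zhou, P. Xu and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

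[13] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[14] A. Tyurin, M. Pozzi, I. Ilin and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," *NeurIPS*, 2024.

[15] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[17] Y. Peng, Z. Tang and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[18] P. Yue, C. Fang and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," *COLT*, 2023.

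[19] S. Masiha, N. Kiyavash and P. Thiran, "Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions," arXiv:2606.28278, 2026.

[20] S. Pan and J. Li, "Lower bounds for nonconvex–PŁ minimax optimization," arXiv:2608.26799, 2026.

[21] C. T. Dinh, N. H. Tran and T. D. Nguyen, "Personalized federated learning with Moreau envelopes," *NeurIPS*, 2020.

[22] H. Karimi, J. Nutini and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," arXiv:1608.04636, 2016.
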